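# A Necessary and Sufficient Condition for Universality of Eigenvalues of Random Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the spectrum of a kernel matrix is well understood mainly for special data, such as uniform points on a sphere or vectors with independent coordinates. We show that one scalar condition decides whether this picture holds in general. Inner product kernel matrices have asymptotically the same eigenvalues, in the $\ell_2$ sense, as for Gaussian data with the same covariance if and only if the moments of the inner product of two independent samples are asymptotically normal. Under this condition we compute the population spectrum, the leading sample eigenvalues, the bulk distribution and the eigenvectors from the covariance matrix alone. No relation between sample size and dimension is assumed. The condition holds for log-concave data and for Lipschitz images of Gaussian vectors, with anisotropic covariance. We also treat distance kernels. As a case study, we compute the test error of kernel ridge regression.

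## 1 INTRODUCTION

Kernel PCA, spectral clustering and kernel regression all work through the eigenvalues and eigenvectors of a kernel matrix. Two questions arise. How is this spectrum related to that of the population operator? Which properties of the data determine either of them? Reyhani, Hino & Vigário (2011) raised both. For distance and inner product kernels they sought bounds in terms of the eigenvalues of the data covariance, hoping to explain why nonlinear kernels can perform poorly in high dimension.

There are now good perturbation bounds for the first question (Barzilai & Shamir, 2024; Stankewitz & Wahl, 2026). They take the population spectrum as given. The second question has been answered in special cases. El Karoui (2010) linearized smooth kernels when the sample size $n$ is proportional to the dimension $p$. For $n\asymp p^\ell$, exact results are known for the sphere and the cube (Lu & Yau, 2022; Misiakiewicz, 2022) and for i.i.d. coordinates (Dubova et al., 2023). Their proofs use an explicit orthogonal basis or the independence of the coordinates. Yet experiments of Karkada et al. (2025) indicate that the covariance predicts kernel spectra even for images.

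We identify the exact condition for this universality: the inner product of two samples must obey the central limit theorem, in the sense of moments. This concerns only two samples, but it controls the $n\times n$ kernel matrix for every $n\to\infty$. The population eigenvalues are then products of covariance eigenvalues, and the eigenfunctions are products of principal components. The sample spectrum is an explicit transform of the population spectrum.

Section 2 fixes the setting and reviews earlier work. Section 3 contains the main theorem, followed by examples, distance kernels and eigenvectors. Section 4 treats kernel ridge regression.

## 2 PREVIOUS RESULTS

We use the following setting throughout. Limits are taken as $p\to\infty$.

**Assumption 1.** *The random vector $x=(x(1),\dots,x(p))$ has law $P$, mean zero, finite moments and covariance $\Sigma=\mathrm{diag}(\gamma_1,\dots,\gamma_p)$, where*
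$$\gamma_1\ge\dots\ge\gamma_p>0,\qquad \sum_i\gamma_i^2=1,\qquad \gamma_1\to0 .$$
*The vectors $x',x_1,\dots,x_n$ are independent copies of $x$, and $n=n(p)\to\infty$ at an arbitrary rate.*

Up to rotation and scaling, the only restriction on $\Sigma$ is that its operator norm is small compared with its Frobenius norm. The variable $\xi=\langle x,x'\rangle$ has mean $0$ and variance $1$.

Call a fixed Borel function $f:\mathbb R\to\mathbb R$ *admissible* if it is continuous almost everywhere and bounded in absolute value by a polynomial. The kernel matrix and the kernel operator on $L^2(P)$ are
$$[K_n]_{ij}=\tfrac1n f(\langle x_i,x_j\rangle)\mathbf 1_{i\ne j},\qquad T\phi(\cdot)=\mathbb E\, f(\langle \cdot,x\rangle)\phi(x).$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for Schatten norms. For a tensor, $\|\cdot\|_2^2$ is the sum of the squared entries. For a compact self-adjoint $X$, let $\lambda_1^+(X)\ge\lambda_2^+(X)\ge\dots$ be its positive eigenvalues, padded with zeros. Put $\lambda_i^-(X)=\lambda_i^+(-X)$ and
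$$\delta_2(X,X')^2=\sum_{\pm}\sum_i\big(\lambda_i^\pm(X)-\lambda_i^\pm(X')\big)^2 .$$
Lidskii's inequality (Bhatia, 1997) gives
$$\sum_i|\lambda_i^+(X)-\lambda_i^+(X')|^q\le\|X-X'\|_q^q,\qquad q\ge1. \tag{1}$$

**Theorem 2.1** (Koltchinskii & Giné, 2000). *For a fixed distribution and a fixed square integrable symmetric kernel, $\delta_2(K_n,T)\to0$ almost surely as $n\to\infty$.*

This fails when $p$ grows with $n$, because a bulk of eigenvalues of order $n^{-1/2}$ carries a positive share of $\|K_n\|_2^2$.

**Theorem 2.2** (Dubova, Lu, McKenna & Yau, 2023). *Let the coordinates of $p^{1/4}x$ be i.i.d., with a fixed law having all moments. Let $f$ be a polynomial, and let $n/p^\ell$ have a finite positive limit. Then the spectral distribution of $\sqrt nK_n$ has a limit that does not depend on the law of the coordinates. For integer $\ell$ it is the free convolution of a semicircle law and a rescaled, centered Marchenko–Pastur law. Otherwise it is a semicircle law.*

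That paper also allows more general $f$. Earlier cases are due to Cheng & Singer (2013), Do & Vu (2013) and Lu & Yau (2022).

Less is known for anisotropic data. Pandit, Wang & Zhu (2024) treat $n\asymp p^2$ for linear images of independent variables that match Gaussian moments. Kaushik, Romberg & Muthukumar (2025) give norm approximations for Gaussian data. Karkada et al. (2025) propose product formulas for the eigenpairs, which they call the Hermite eigenstructure ansatz, and prove them for Gaussian data in limiting regimes of the kernel. General spectral laws such as those of Cheng (2026) assume concentration of the feature vector itself. We know of no earlier characterization of the distributions for which universality holds.

## 3 RESULTS

Let $Z$ be a standard normal variable.

**Definition 1.** *The data satisfy condition (G) if $\mathbb E\xi^m\to\mathbb EZ^m$ for every integer $m\ge1$.*

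We first describe the predicted spectrum. Let $He_\ell$ be the monic Hermite polynomials and $c_\ell=\mathbb Ef(Z)He_\ell(Z)$. For $S\subseteq\{1,\dots,p\}$ put
$$\gamma_S=\prod_{i\in S}\gamma_i,\qquad x^S=\prod_{i\in S}x(i),\qquad \mu_S=c_{|S|}\gamma_S,\qquad \Lambda=\mathrm{diag}(\mu_S).$$
The number $\ell!\sum_{|S|=\ell}\gamma_S^2$ is the probability that $\ell$ independent draws from the weights $\gamma_i^2$ are distinct. It is at most $1$ and tends to $1$. Hence $\|\Lambda\|_2^2$ is at most $\sum_\ell c_\ell^2/\ell!=\mathbb Ef(Z)^2$ and tends to this value.

For $\eta=\operatorname{Im}z>0$, let $\omega=\omega(z)$ be the solution in the upper half plane of
$$\omega=z+\sum_S\frac{\mu_S^2}{\sqrt n\,\mu_S-\omega}. \tag{2}$$
The solution exists and is unique, and $-1/\omega(z)=\int(t-z)^{-1}d\rho_n(t)$ for a centered, freely infinitely divisible law $\rho_n$ of variance $\|\Lambda\|_2^2$ (Maassen, 1992).

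**Theorem 3.1** (Universality). *Take Assumption 1, and let $K_n^g$ be the kernel matrix of an independent sample from $\mathcal N(0,\Sigma)$. The following are equivalent.*

*(a) Condition (G) holds.*

*(b) $\delta_2(T,\Lambda)\to0$ for every admissible $f$.*

*(c) $\mathbb E\,\delta_2(K_n,K_n^g)^2\to0$ for every admissible $f$.*

*When they hold, the following are true for every admissible $f$.*

*(i) For every $r=o(n)$, $\ \mathbb E\sum_\pm\sum_{i\le r}\big(\lambda_i^\pm(K_n)-\lambda_i^\pm(\Lambda)\big)^2\to0$.*

*(ii) The Lévy distance between the spectral distribution of $\sqrt nK_n$ and $\rho_n$ tends to zero in probability.*

For isotropic data and $n/p^\ell\to\kappa$ with $\ell$ an integer, (2) becomes in the limit
$$\omega=z+\frac{c_\ell^2/\ell!}{c_\ell\sqrt\kappa-\omega}-\frac1\omega\sum_{j>\ell}\frac{c_j^2}{j!},$$
which describes the law in Theorem 2.2.

The proof uses five lemmas. The first shows why a scalar condition suffices. It is a Gaussian form of the argument behind the Welch bound for designs (Welch, 1974).

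**Lemma 1.** *Let $g\sim\mathcal N(0,\Sigma)$. Condition (G) holds if and only if $\|\mathbb Ex^{\otimes m}-\mathbb Eg^{\otimes m}\|_2\to0$ for every $m$.*

**Proof.** We have $\|\mathbb Ex^{\otimes m}\|_2^2=\mathbb E\xi^m$. The vector $g$ satisfies (G), since the cumulant of $\langle g,g'\rangle$ of order $m\ge3$ is $O(\sum_i\gamma_i^m)=O(\gamma_1)$. This proves the "if" part, and the "only if" part for odd $m$. For even $m$, Jensen's inequality and $\mathbb Ex^\top\Sigma x=1$ give
$$\langle\mathbb Ex^{\otimes m},\mathbb Eg^{\otimes m}\rangle=\mathbb E\langle x,g\rangle^m=\mathbb EZ^m\cdot\mathbb E(x^\top\Sigma x)^{m/2}\ge\mathbb EZ^m .$$
So the squared distance is at most $\mathbb E\xi^m-2\mathbb EZ^m+\mathbb E\langle g,g'\rangle^m\to0$. □

Fix a degree $L$. Put $W(x)=(x^S)_{|S|\le L}$, $W=W(x)$, $W'=W(x')$ and $W_i=W(x_i)$. Let $Q=\mathbb EWW^\top$ and $\Gamma=\mathrm{diag}(\gamma_S)_{|S|\le L}$, so that $\|\Gamma\|_2^2\le3$.

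**Lemma 2.** *Under (G), the following hold uniformly over deterministic matrices $B$, for each fixed $q$ and $\ell$.*

*(F1) $\|Q-\Gamma\|_2\to0$.*

*(F2) $\mathrm{Var}(W^\top BW)\le o(1)\|B\|_2^2$.*

*(F3) $\|W^\top BW\|_{L^q}\le C\|B\|_2$ and $\|W^\top BW'\|_{L^q}\le C\|B\|$.*

*(F4) $\big\|He_\ell(\xi)-\ell!\sum_{|S|=\ell}x^Sx'^S\big\|_{L^2}\to0$.*

**Proof.** We may take $B$ real. Let $y(i)=\sqrt{\gamma_i}\,\epsilon_i$ with independent uniform signs $\epsilon_i$. Like $g$, the vector $y$ satisfies (G). By Lemma 1, the moment tensors of $x$ and $y$ of each order are bounded in $\|\cdot\|_2$ and differ by $o(1)$. The same holds for $\mathbb EW(x)^{\otimes q}$ and $\mathbb EW(y)^{\otimes q}$, since their entries are entries of moment tensors, each used a bounded number of times.

Now (F1) follows from $\mathbb EW(y)W(y)^\top=\Gamma$. For even $q$, (F3) follows from
$$\mathbb E(W^\top BW)^q=\langle\mathbb EW^{\otimes 2q},B^{\otimes q}\rangle,\qquad \mathbb E(W^\top BW')^q=\langle\mathbb EW^{\otimes q},B^{\otimes q}\,\mathbb EW^{\otimes q}\rangle .$$

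The variance in (F2) is $\langle\mathbb EW^{\otimes4}-Q\otimes Q,B\otimes B\rangle$, so it suffices to bound it for $y$. There it equals
$$\sum_{R\ne\emptyset}\Big(\sum_{S\triangle S'=R}B_{SS'}\sqrt{\gamma_S\gamma_{S'}}\Big)^2\le\|B\|_2^2\max_{R\ne\emptyset}\sum_{S\triangle S'=R}\gamma_R\,\gamma_{S\cap S'}^2\le3\cdot4^L\gamma_1\|B\|_2^2 .$$

The difference in (F4) is a bilinear form in $(x^{\otimes j})_{j\le\ell}$ and $(x'^{\otimes j})_{j\le\ell}$ with a bounded diagonal matrix. As above, its second moment changes by $o(1)$ if $x$ is replaced by $y$. For $y$, put $t_i=y(i)y'(i)=\pm\gamma_i$. As formal series,
$$\prod_i(1+st_i)=\exp\Big(s\xi-\frac{s^2}2-\sum_{j\ge3}\frac{(-s)^j}{j}\sum_it_i^j\Big),$$
and $|\sum_it_i^j|\le\gamma_1$ for $j\ge3$. Comparing coefficients of $s^\ell$ bounds the difference by $C\gamma_1(1+|\xi|)^\ell$. □

We now assume (G) and separate the large eigenvalues. Fix $M\ge2$. Call a set $S$ with $|S|\le L$ *large* if $\gamma_S>M/\sqrt n$, and *small* otherwise. The number of large sets is $r_0\le3n/M^2$.

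Let $\Pi_0$ be the projection onto the small coordinates, and let $\Pi_1$ be the spectral projection of $\Pi_0Q\Pi_0$ onto $(2M/\sqrt n,\infty)$. A unit eigenvector $v$ with eigenvalue $t$ in this range satisfies $v^\top(Q-\Gamma)v\ge t/2$. Hence $\|\Pi_1Q\Pi_1\|_2\le2\|Q-\Gamma\|_2\to0$. Put
$$\Pi=\Pi_0-\Pi_1,\qquad Y(x)=\Pi W(x),\qquad Y_i=Y(x_i),\qquad Q_Y=\Pi Q\Pi .$$
Then
$$\|Q_Y\|\le 2M/\sqrt n,\qquad \|Q_Y-\Gamma\Pi_0\|_2\to0,\qquad \operatorname{rank}\Pi_1=o(n). \tag{3}$$
Since $\|W^\top BW'\|_{L^2}=\|Q^{1/2}BQ^{1/2}\|_2$, Hölder's inequality gives
$$\|W^\top(\Pi_0B\Pi_0-\Pi B\Pi)W'\|_{L^2}\le2\|B\|\,\|Q^{1/2}\Pi_1\|_4\|Q^{1/2}\|_4=o(1)\|B\|. \tag{4}$$

Properties (F2) and (F3) also hold for $Y$. From here through Lemma 4, constants may depend on $L$ and $M$. Write $[B]=(Y_i^\top BY_j)_{i,j\le n}$, and let $[B]^\circ$ be this matrix with its diagonal set to zero. Then
$$\mathbb E\|[B]\|_2^2\le Cn\|B\|_2^2,\qquad \mathbb E\|[B]^\circ\|_4^4\le Cn^3\|B\|^4. \tag{5}$$
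The first bound uses (F3) on the diagonal and $\|Q_Y^{1/2}BQ_Y^{1/2}\|_2\le\|Q_Y\|\|B\|_2$ off it. For the second, expand the trace. A term with four distinct indices has mean $\|Q_Y^{1/2}BQ_Y^{1/2}\|_4^4\le\|B\|^4\|Q_Y\|^2\|Q_Y\|_2^2\le C\|B\|^4/n$. The other $O(n^3)$ terms are bounded by (F3).

In the next two lemmas, $J=\mathrm{diag}(J_S)$ is real and deterministic, with $\|J\|\le C$.

**Lemma 3.** *Let $h(x)=n^{-1/2}(Y(x)^\top JY_j)_{j=2}^n$. If a complex matrix $H$ depends only on $x_2,\dots,x_n$ and $\|H\|\le C$, then $\mathbb E|h^\top Hh-\mathbb E_xh^\top Hh|^2\to0$.*

**Proof.** Let $\chi$ range over real functions with $\mathbb E\chi(x)=0$ and $\mathbb E\chi(x)^2=1$. Since $\|H\|_2^2\le Cn$,
$$\mathrm{Var}_x(h^\top Hh)\le Cn\sup_\chi\|\mathbb E_x\chi\,hh^\top\|_2^2=C\sup_\chi\mathbb E_{x,x'}\,\chi(x)\chi(x')\,n\langle h(x),h(x')\rangle^2. \tag{6}$$
Put $k(x,y)=Y(x)^\top JY(y)$ and $\zeta(x,x';y)=k(x,y)k(x',y)-\mathbb E_yk(x,y)k(x',y)$, where $y\sim P$. Then $\sqrt n\langle h(x),h(x')\rangle=a+N$, with
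$$a=Y(x)^\top J_1Y(x'),\qquad J_1=\tfrac{n-1}{\sqrt n}JQ_YJ,\qquad N=n^{-1/2}\sum_{j\ge2}\zeta(x,x';x_j).$$
By (3), $\|J_1\|\le C$. Let $v(x,x')$ be the variance of $N$ over the sample, and let $D=2aN+N^2-v$. Then
$$(a+N)^2=\tfrac{n-2}{n-1}\,a^2+\tfrac{n-1}{n}\,\mathbb E_yk(x,y)^2k(x',y)^2+D .$$

By (F2) and duality, $Q_\chi=\mathbb E\,\chi(x)Y(x)Y(x)^\top$ satisfies $\sup_\chi\|Q_\chi\|_2\to0$. The first two terms contribute to (6) at most a constant times
$$\operatorname{tr}(J_1Q_\chi J_1Q_\chi)+\mathbb E\big(Y(y)^\top JQ_\chi JY(y)\big)^2\le C\|Q_\chi\|_2^2\to0 .$$
The third contributes at most a constant times the norm of the integral operator with kernel $D$.

Take independent $y_1,\dots,y_4\sim P$, and let $e$ run over the pairs $(y_1,y_2),(y_2,y_3),(y_3,y_4),(y_4,y_1)$. Then
$$\mathbb E\|D\|^4\le\mathbb E\operatorname{tr}D^4=\mathbb E\prod_eD(e).$$
Condition on $y_1,\dots,y_4$. By the moment–cumulant formula, the conditional mean of the product is a fixed polynomial in the $a(e)$ and the joint cumulants of the $N(e)$. Call a cumulant *mixed* if it involves two different pairs. Setting all mixed cumulants to zero turns the polynomial into the product of the conditional means of the $D(e)$, which is zero. So every monomial contains a mixed cumulant.

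A joint cumulant of order $j$ is $(n-1)n^{-j/2}$ times that of the variables $\zeta(e;y)$. By (F3), all the factors are bounded in every $L^q$, and the cumulants with $j\ge3$ are $O(n^{-1/2})$ in $L^2$.

For $j=2$, take $e\ne e'$. Some point of $e$ is not in $e'$, say $e=(y_1,y_2)$ and $y_1\notin e'$. The covariance of $\zeta(e;y)$ and $\zeta(e';y)$ is $\mathbb E_yk(y_1,y)F(y)$, where $F(y)=k(y_2,y)\zeta(e';y)$ does not involve $y_1$. The operator with kernel $k$ has norm at most $\|J\|\|Q_Y\|\le Cn^{-1/2}$. So this covariance is also $O(n^{-1/2})$ in $L^2$.

Hölder's inequality now gives $\mathbb E\|D\|^4=O(n^{-1/2})$. □

Call a deterministic complex matrix $B$ *tame* if $\|B\|_2=O(1)$ and $\|B\|=O(n^{-1/2})$. The next lemma adapts the leave-one-out argument for sample covariance matrices (Bai & Zhou, 2008).

**Lemma 4.** *Let $A=n^{-1/2}[J]^\circ$ and $G=(A-z)^{-1}$, with $z$ in a compact subset of the upper half plane. There is a deterministic $\omega_A$ with $\operatorname{Im}\omega_A\ge\eta$ such that $\mathbb E|G_{11}+1/\omega_A|^2\to0$ and*
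$$\omega_A=z+\sum_{S\ \mathrm{small}}\frac{(J_S\gamma_S)^2}{\sqrt nJ_S\gamma_S-\omega_A}+o(1). \tag{7}$$
*Moreover, for tame $B$,*
$$\tfrac1n\mathbb E\operatorname{tr}(G[B])=\sum_{S\ \mathrm{small}}\frac{B_{SS}\gamma_S}{\sqrt nJ_S\gamma_S-\omega_A}+o(1). \tag{8}$$

**Proof.** Put $\varphi(B)=\frac1n\operatorname{tr}(G[B])$. By (5),
$$\|\varphi(B)\|_{L^2}\le C\|B\|_2 . \tag{9}$$
Let $H$ be the resolvent of $A$ with the first row and column removed, and put $\varphi_1(B)=\frac1n\sum_{i,j\ge2}H_{ij}Y_i^\top BY_j$. With $h=h(x_1)$, the Schur complement formulas are
$$G_{11}=-(z+h^\top Hh)^{-1},\qquad G_{1j}=-G_{11}(Hh)_j\quad(j\ge2).$$

The matrix $G-(0\oplus H)$ has rank one and norm at most $2/\eta$. So $|\varphi(B)-\varphi_1(B)|\le2\|[B]\|/(n\eta)$. For tame $B$, (5) and (F3) give $\mathbb E\|[B]\|^4\le Cn$, and therefore
$$\mathbb E|\varphi(B)-\varphi_1(B)|^2\le Cn^{-3/2}.$$
By the Efron–Stein inequality, $\mathrm{Var}\,\varphi(B)\le Cn^{-1/2}$. Thus $\varphi_1(B)-\mathbb E\varphi(B)\to0$ in $L^2$.

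The matrix $JQ_YJ$ is tame and positive semidefinite. Hence $\omega_A:=z+\mathbb E\varphi(JQ_YJ)$ is bounded, with $\operatorname{Im}\omega_A\ge\eta$. Since $\mathbb E_{x_1}h^\top Hh=\varphi_1(JQ_YJ)$, Lemma 3 gives $z+h^\top Hh-\omega_A\to0$ in $L^2$. This proves the claim about $G_{11}$.

For tame $B$, put $\tilde h=(Y_1^\top BY_j)_{j\ge2}$. By exchangeability,
$$\mathbb E\varphi(B)=\mathbb E\,G_{11}\big(Y_1^\top BY_1-h^\top H\tilde h\big).$$
The bracket is bounded in $L^2$ by (F3), so we may replace $G_{11}$ by $-1/\omega_A$. Also $\mathbb E_{x_1}h^\top H\tilde h=\varphi_1(\sqrt nJQ_YB)$, and $\sqrt nJQ_YB$ is tame. Rearranging,
$$\mathbb E\varphi\big((\sqrt nJQ_Y-\omega_A)B\big)=\operatorname{tr}(BQ_Y)+o(1).$$
By (3) and (9), we may replace $Q_Y$ by $\Gamma\Pi_0$ on both sides. Substituting the tame matrix $(\sqrt nJ\Gamma\Pi_0-\omega_A)^{-1}B$ for $B$ gives (8). Taking $B=JQ_YJ$ in (8) and using (3) gives (7). □

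**Lemma 5.** *Let $\Gamma\succeq0$ and $J$ be real diagonal $m\times m$ matrices. Let $V$ map $\mathbb R^m$ linearly into a Hilbert space of dimension at least $m$, and put $\varepsilon=\|V^*V-\Gamma\|_2$. There are orthonormal vectors $\phi_j$ with*
$$\sum_j\big\|Ve_j-\Gamma_{jj}^{1/2}\phi_j\big\|^4\le\varepsilon^2,\qquad \Big\|VJV^*-\sum_jJ_{jj}\Gamma_{jj}\,\phi_j\otimes\phi_j\Big\|_2\le\|J\|\big(\varepsilon+2\sqrt{\varepsilon\|\Gamma\|_2}\big).$$

**Proof.** Write $V=U(V^*V)^{1/2}$ with $U$ an isometry, and put $\phi_j=Ue_j$. Positive semidefinite matrices satisfy $\|X^{1/2}-X'^{1/2}\|_4^2\le\|X-X'\|_2$ (Bhatia, 1997, Theorem X.1.3). So $\|V-U\Gamma^{1/2}\|_4^2\le\varepsilon$. The first claim follows from $\sum_j\|Xe_j\|^4\le\|X\|_4^4$, and the second from Hölder's inequality. □

**Proof of Theorem 3.1.** Assume (a), and take $J_S=c_{|S|}$. Call a quantity *negligible* if it vanishes when we take $\limsup$ in $p$, then in $M$, then in $L$.

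Under (G), $\xi$ converges in law to $Z$ with bounded moments. So $\mathbb EF(\xi)^2\to\mathbb EF(Z)^2$ for every admissible $F$. Apply this to $F=f-\sum_{\ell\le L}c_\ell He_\ell/\ell!$ and use (F4):
$$\|f(\xi)-W^\top JW'\|_{L^2}^2\to\sum_{\ell>L}c_\ell^2/\ell!. \tag{10}$$
The right side also bounds $\sum_{|S|>L}\mu_S^2$.

*Step 1: proof of (b).* Define $V_0e_S=x^S\in L^2(P)$ for $|S|\le L$, so that $V_0^*V_0=Q$. If necessary, embed $L^2(P)$ in a larger Hilbert space and extend $T$ by zero. By (10), (F1) and Lemma 5, there are orthonormal $\phi_S$ such that
$$\Big\|T-\sum_{|S|\le L}\mu_S\,\phi_S\otimes\phi_S\Big\|_2\quad\text{and}\quad\sum_{|S|\le L}\big\|x^S-\gamma_S^{1/2}\phi_S\big\|^4\quad\text{are negligible}. \tag{11}$$
Now (b) follows from (1).

*Step 2: decomposition of $K_n$.* Let $V$ be the $n\times r_0$ matrix with entries $x_i^S/\sqrt n$, for large $S$. Let $J_*$ and $\Gamma_*$ be the corresponding blocks of $J$ and $\Gamma$. With $A$ from Lemma 4,
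$$K_n=VJ_*V^\top+A/\sqrt n+\Delta,\qquad \mathbb E\|\Delta\|_2^2\ \text{negligible}. \tag{12}$$
Indeed, (10) and (4) control the off-diagonal part of $\Delta$. By (F3), the diagonal contributes at most $C_Lr_0/n\le3C_L/M^2$.

Again by (F3),
$$\mathbb E\|V^\top V-\Gamma_*\|_2^2\le\|Q-\Gamma\|_2^2+\tfrac1n\mathbb E\|(I-\Pi_0)W\|^4\le o(1)+C_Lr_0/n .$$
So Lemma 5 gives orthonormal $\psi_S\in\mathbb R^n$ such that
$$\mathbb E\Big\|K_n-\frac A{\sqrt n}-\sum_{S\ \mathrm{large}}\mu_S\psi_S\psi_S^\top\Big\|_2^2\quad\text{and}\quad\mathbb E\sum_{S\ \mathrm{large}}\big\|Ve_S-\gamma_S^{1/2}\psi_S\big\|^4\quad\text{are negligible}. \tag{13}$$

*Step 3: proof of (i).* By (5), $\mathbb E\|A/\sqrt n\|_4^4\le C_{L,M}/n$. Also $\sum_{S\ \mathrm{small}}\mu_S^4\le C_{L,M}/n$. By (1) with $q=4$ and Cauchy–Schwarz, adding either of these parts moves $(\lambda_i^\pm)_{i\le r}$ by a mean squared distance of at most $C_{L,M}\sqrt{r/n}\to0$. Together with (13), this proves (i).

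*Step 4: proof of (ii).* Let $\mathcal G=(\sqrt nK_n-z)^{-1}$. By (12) and the resolvent identity, $\|\mathcal G-G\|_2\le2\sqrt{r_0}/\eta+\sqrt n\|\Delta\|_2/\eta^2$. Hence
$$\mathbb E|\mathcal G_{11}-G_{11}|^2\le\tfrac1n\mathbb E\|\mathcal G-G\|_2^2\quad\text{is negligible}. \tag{14}$$

By (7), $|\omega_A|\le|z|+\|\Lambda\|_2^2/\eta+o(1)$. For real $t$ we have $|t|/|t-\omega_A|\le|\omega_A|/\eta$. So the terms of (2) missing from (7) sum in absolute value to at most
$$\frac{|\omega_A|}\eta\sqrt{\frac{r_0}n}\,\|\Lambda\|_2+\frac1\eta\sum_{|S|>L}\mu_S^2 .$$
Thus $\omega_A$ solves (2) up to a negligible error $\varepsilon$.

To compare $\omega_A$ with $\omega$, put $I(w)=\sum_S\mu_S^2|\sqrt n\mu_S-w|^{-2}$. Taking imaginary parts gives $I(\omega)=1-\eta/\operatorname{Im}\omega$, and $I(\omega_A)\le1$ when $|\varepsilon|\le\eta$. Subtracting the two equations and using Cauchy–Schwarz gives
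$$|\omega_A-\omega|\,\big(1-\sqrt{I(\omega)}\big)\le|\varepsilon| .$$
Since $\operatorname{Im}\omega\le\eta+\|\Lambda\|_2^2/\eta$, the difference $\omega_A-\omega$ is negligible.

By Lemma 4, (14) and exchangeability, $\mathbb E|\frac1n\operatorname{tr}\mathcal G+1/\omega|\to0$ for each $z$. The laws $\rho_n$ are tight, so the continuity theorem for Stieltjes transforms, applied along subsequences, gives (ii).

*Step 5: proof of (c).* Statements (i) and (ii) also hold for $K_n^g$. Since (i) holds for every $r=o(n)$, the indices $i\le\delta n$ contribute to $\mathbb E\delta_2^2$ an amount whose $\limsup$ tends to zero with $\delta$.

For $i>\delta n$ we have $\lambda_i^\pm(\sqrt nK_n)\le\delta^{-1/2}\|K_n\|_2$, which is bounded in $L^4$, and likewise for $K_n^g$. By (ii), the two spectral distributions, clipped to any fixed interval, have quadratic Wasserstein distance tending to zero in probability. Hence these indices contribute $o(1)$.

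*Step 6: the converses.* We have $|\|X\|_2-\|X'\|_2|\le\delta_2(X,X')$. Also $\|T\|_2^2=\mathbb Ef(\xi)^2$ and $\mathbb E\|K_n\|_2^2=(1-\frac1n)\mathbb Ef(\xi)^2$. So either (b) or (c) implies $\mathbb Ef(\xi)^2\to\mathbb Ef(Z)^2$. Taking $f(t)=t^m\pm1$ gives (a). □

**Remark 3.1.** The bulk law alone already forces a central limit theorem. Suppose (ii) holds for all continuous, compactly supported $f$, along a sequence with $n\gamma_1^2\to0$. Then $\rho_n$ tends to the semicircle law of variance $\mathrm{Var}f(Z)$, so Fatou's lemma gives $\mathrm{Var}f(Z)\le\liminf\mathbb Ef(\xi)^2$. Hence any vague limit $\pi$ of the law of $\xi$ satisfies $\pi(I)\ge\mathbb P(Z\in I)\,\mathbb P(Z\notin I)$ for open intervals $I$. Subdividing $I$ gives $\pi(I)\ge\mathbb P(Z\in I)$, so $\pi$ is standard normal. ◁

### 3.1 DISTRIBUTIONS THAT SATISFY THE CONDITION

The Poincaré constant $c_P$ of $x$ is the least $c$ such that $\mathrm{Var}F(x)\le c\,\mathbb E\|\nabla F(x)\|^2$ for all smooth $F$.

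**Theorem 3.2.** *Under Assumption 1, each of the following implies (G).*

1. *$x$ is a linear image of a vector of independent standardized variables whose moments of each order are uniformly bounded.*
2. *$c_P\to0$.*
3. *$x$ is log-concave and $\gamma_1\log p\to0$.*

Part 2 covers images of a standard Gaussian vector under any map whose squared Lipschitz constant is $o(\|\Sigma\|_2)$. Part 3 covers every isotropic log-concave law. The central limit theorem for inner products of log-concave vectors was studied by Jiang, Lee & Vempala (2020). Iterating the Poincaré inequality along Appell polynomials, as below, is a known device; see Liu & Li (2022).

**Proof.** Let $\kappa_m$ be the cumulant tensors of $x$. By the moment–cumulant formula, $\|\Sigma\|_2=1$ and Lemma 1, it suffices to show that $\|\kappa_m\|_2\to0$ for $m\ge3$.

In case 1, write $x=\sum_jz_jb_j$. Then $\kappa_m=\sum_j\kappa_m(z_j)b_j^{\otimes m}$, so
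$$\|\kappa_m\|_2^2\le C\sum_{j,k}|\langle b_j,b_k\rangle|^m\le C\gamma_1^{m-2}.$$

In case 2, define symmetric tensors $\mathcal A_m(x)$ by the formal series
$$\sum_m\frac{\langle\mathcal A_m(x),t^{\otimes m}\rangle}{m!}=\frac{e^{\langle t,x\rangle}}{\mathbb Ee^{\langle t,x\rangle}} .$$
Then $\mathcal A_1=x$, $\mathbb E\mathcal A_m=0$ for $m\ge1$, and $\mathbb E\,x(i)\mathcal A_m=\kappa_{m+1}(e_i,\cdot)$. For a symmetric tensor $B$, we also have $\partial_j\langle\mathcal A_m,B\rangle=m\langle\mathcal A_{m-1},B(e_j,\cdot)\rangle$.

Let $B_i$ be the restriction of $\kappa_{m+1}(e_i,\cdot)$ to indices that are all at least $i$. Apply the Poincaré inequality $m-1$ times, and then use $\Sigma\preceq\gamma_iI$ on these indices. This gives
$$\mathbb E\langle\mathcal A_m,B_i\rangle^2\le(m!)^2c_P^{m-1}\gamma_i\|B_i\|_2^2 .$$
Since $\|B_i\|_2^2=\mathbb E\,x(i)\langle\mathcal A_m,B_i\rangle$, Cauchy–Schwarz gives $\|B_i\|_2^2\le(m!)^2c_P^{m-1}\gamma_i^2$. Grouping the entries of $\kappa_{m+1}$ by their smallest index,
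$$\|\kappa_{m+1}\|_2^2\le(m+1)\sum_i\|B_i\|_2^2\le(m+1)(m!)^2c_P^{m-1}\to0\qquad(m\ge2).$$

Case 3 follows from case 2 and the bound $c_P\le C\|\Sigma\|\log p$ for log-concave laws (Klartag, 2023). □

**Remark 3.2.** In part 2, bounded $c_P$ is not enough. Let $x=\sqrt d\,a\otimes b$, with $a,b$ independent and uniform on the unit sphere of $\mathbb R^d$. Then Assumption 1 holds and $c_P=O(1)$, but $\xi$ tends to a product of two independent normal variables. ◁

### 3.2 DISTANCE AND OTHER ROTATION INVARIANT KERNELS

In practice, data are often scaled to have norm close to one. Let $u$ be centered, with covariance $\Omega=\mathrm{diag}(\beta_i)$ of trace one. We apply Assumption 1 and (G) to $x=\Omega^{-1/4}u$, so that $\gamma_i=\sqrt{\beta_i}$ and $u=\Sigma^{1/2}x$. By Theorem 3.2, they hold for every log-concave $u$ with $\beta_1\log^2p\to0$. For linear images of independent variables as in part 1, $\beta_1\to0$ suffices.

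Call $k(u,v)=F(\|u\|,\|v\|,\langle u,v\rangle)$ an *invariant kernel* if $F$ is fixed and continuous, $k$ is positive semidefinite in every dimension, and $k(u,u)$ grows at most polynomially. Gaussian, Laplace, Matérn and arc-cosine kernels are examples. By Schoenberg (1942),
$$F(1,1,t)=\sum_\ell a_\ell t^\ell,\qquad a_\ell\ge0,\qquad\sum_\ell a_\ell<\infty .$$
Put $\nu_S=|S|!\,a_{|S|}\prod_{i\in S}\beta_i$ and $\tilde\Lambda=\mathrm{diag}(\nu_S)$. Let $\mathbf K=(k(u_i,u_j))_{i,j\le n}$, with the diagonal included, and let $\tilde T$ be the kernel operator.

**Theorem 3.3.** *Suppose $x=\Omega^{-1/4}u$ satisfies Assumption 1 and (G), and let $k$ be an invariant kernel. For every $r=o(n)$,*
$$\sum_i|\lambda_i^+(\tilde T)-\lambda_i^+(\tilde\Lambda)|\to0,\qquad \mathbb E\sum_{i\le r}|\lambda_i^+(\mathbf K/n)-\lambda_i^+(\tilde\Lambda)|\to0 .$$
*For every $s>0$, we have $\mathbb E\big|[(\mathbf K+s)^{-1}]_{11}-1/w\big|\to0$, where $w$ is the unique positive solution of*
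$$1=\frac sw+\sum_S\frac{\nu_S}{n\nu_S+w}. \tag{15}$$

In particular, the bulk of $\mathbf K$ follows the generalized Marchenko–Pastur law with population eigenvalues $\nu_S$.

**Proof.** Suppose two kernels have feature maps $\Phi,\Phi'$ into one Hilbert space. Then their operators differ in trace norm by at most $\|\Phi-\Phi'\|_{L^2}(\|\Phi\|_{L^2}+\|\Phi'\|_{L^2})$. The same bound holds in expectation for their Gram matrices divided by $n$.

By (F2) and (F3), $\|u\|^2=x^\top\Sigma x\to1$ in every $L^q$. Also $\mathbb E\sum_iu(i)^4\le\gamma_1\|\mathbb Ex^{\otimes4}\|_2\to0$. By continuity of $F$ we may therefore replace $u$ by $u/\|u\|$, after which $\bigoplus_\ell\sqrt{a_\ell}\,(u/\|u\|)^{\otimes\ell}$ is a feature map. In this map we drop the degrees above $L$, restore $u$, and delete the entries with a repeated index. The deleted entries of $u^{\otimes\ell}$ have squared norm at most $\binom\ell2\|u\|^{2\ell-4}\sum_iu(i)^4$.

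So, at a negligible cost in trace norm, we may replace $k$ by
$$W(x)^\top BW(x'),\qquad B=\mathrm{diag}(|S|!\,a_{|S|}\gamma_S),\qquad\|B\|_2\le C_L .$$
The operator now has the same nonzero eigenvalues as $B^{1/2}QB^{1/2}$, and $\|B^{1/2}(Q-\Gamma)B^{1/2}\|_1\le\|B\|_2\|Q-\Gamma\|_2\to0$. This proves the first claim.

For the second claim, the large coordinates are handled in the same way, using the bound on $V^\top V-\Gamma_*$ from Step 2. The matrix $B_0=B\Pi_0$ is tame. By (F3), its Gram matrix divided by $n$ has mean squared Frobenius norm $O(1/n)$. Also $\sum_{S\ \mathrm{small}}\nu_S^2=O(1/n)$. So the small coordinates move the first $r$ eigenvalues by $O(\sqrt{r/n})$ in $\ell_1$.

For the last claim, positive semidefinite $X,X'$ satisfy
$$\|(X+s)^{-1}-(X'+s)^{-1}\|_1\le\min\{\|X-X'\|_1/s^2,\ \operatorname{rank}(X-X')/s\}.$$
The matrix $(W_i^\top BW_j)$ differs from $[B_0]$ by rank at most $r_0+o(n)$. By exchangeability, it suffices to study $R=[([B_0]+s)^{-1}]_{11}$.

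Take $J=\sqrt nB_0$ and $t=\sum_{S\ \mathrm{small}}\nu_S$. Then $[B_0]-A$ is diagonal, with entries $t+o(1)$ in $L^2$ by (F2) and (3). Apply Lemma 4 at $z=-s-t+i\eta$, and let $\eta\to0$ sufficiently slowly. Replacing $s$ by $s-i\eta$ changes $R$ by at most $\eta/s^2$, so $\mathbb E|R+1/\omega_A|\to0$.

Since $(s+[B_0]_{11})^{-1}\le R\le1/s$, the number $w'=1/\mathbb ER$ lies in $[s,s+t+o(1)]$. Hence $\omega_A=-w'+o(1)$, and (7) becomes
$$1=\frac s{w'}+\sum_{S\ \mathrm{small}}\frac{\nu_S}{n\nu_S+w'}+o(1).$$
The terms of (15) missing here sum to at most $r_0/n+s^{-1}\sum_{\ell>L}a_\ell$. The right side of (15) has derivative at most $-s/w^2$ in $w$, and its root lies in $[s,s+\sum_\ell a_\ell]$. So $w'-w$ is negligible. □

### 3.3 EIGENVECTORS OF INNER PRODUCT KERNELS

We return to the setting of Theorem 3.1. Let $\chi_S(x)=x^S/\sqrt{\gamma_S}$, a product of standardized principal components, and let $v_S=(\chi_S(x_i))_{i\le n}/\sqrt n$. For fixed $\delta>0$, let $E_S(X)$ be the spectral projection of $X$ onto $[\mu_S-\delta\gamma_S,\mu_S+\delta\gamma_S]$.

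The weights $\ell!\,\gamma_S^2$ on sets of size $\ell$ have total mass tending to one. By (F1), $\|\chi_S\|_{L^2}$ is close to $1$ for most $S$ under these weights.

**Theorem 3.4.** *Take Assumption 1 and (G). Fix an admissible $f$, a degree $\ell$ and $\delta>0$. In the sums below, $|S|=\ell$.*

1. *$\displaystyle\sum_S\gamma_S^2\,\|\chi_S-E_S(T)\chi_S\|_{L^2}^2\to0$.*
2. *If $R_p\to\infty$, then $\displaystyle\mathbb E\sum_{\sqrt n\gamma_S\ge R_p}\gamma_S^2\,\|v_S-E_S(K_n)v_S\|^2\to0$.*
3. *For fixed $R$ and fixed $z$ with $\operatorname{Im}z>0$,*
$$\sum_{\sqrt n\gamma_S\le R}\gamma_S^2\,\Big|\mathbb E\,v_S^\top(\sqrt nK_n-z)^{-1}v_S-\frac1{\sqrt n\mu_S-\omega(z)}\Big|\to0 .$$

Part 1 is a weighted form of the ansatz of Karkada et al. (2025). Part 2 says that the sample recovers these eigenfunctions when $n\gamma_S^2\to\infty$. Part 3 describes how they spread over the bulk otherwise.

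**Proof.** With $\phi_S$ from (11),
$$\delta^2\gamma_S^2\|\phi_S-E_S(T)\phi_S\|^2\le\|(T-\mu_S)\phi_S\|^2 .$$
The sum of the right sides is negligible by (11). So is $\sum_S\gamma_S^2\|\chi_S-\phi_S\|^2$, by (11) and Cauchy–Schwarz. This proves part 1.

In part 2 the sets are eventually large, and their number is $r=o(n)$. Argue in the same way with (13). The additional term is $\sum_S\|A\psi_S\|^2/n\le\sqrt r\,\|A/\sqrt n\|_4^2$, whose mean is $O(\sqrt{r/n})$.

For part 3, take $L\ge\ell$ and $M\ge R$. Let $B$ be diagonal, with $B_{SS}=b_S\gamma_S$ on the sets in the sum and zero elsewhere, where the $b_S$ are deterministic and $|b_S|=1$. Then $B$ is tame. With $\mathbf B=(W_i^\top BW_j)$,
$$\sum_Sb_S\gamma_S^2\,v_S^\top\mathcal Gv_S=\tfrac1n\operatorname{tr}(\mathcal G\mathbf B).$$
By (F3), $\mathbb E\|\mathbf B\|_2^2\le C_{\ell,R}\,n$. So (14) lets us replace $\mathcal G$ by $G$.

Next, $\mathbb E\|\mathbf B-[B]\|_2^2=o(n)$. Off the diagonal this follows from (4). On the diagonal it follows from (F3) and $\|B-\Pi B\Pi\|_2\le2\|B\|\sqrt{\operatorname{rank}\Pi_1}\to0$. So we may also replace $\mathbf B$ by $[B]$.

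Now apply (8), recall that $\omega_A-\omega$ is negligible, and choose the phases $b_S$ to produce the absolute values. □

## 4 CASE STUDY: KERNEL RIDGE REGRESSION

We now turn to the performance of nonlinear kernels in high dimension, in the setting of Theorem 3.3. Let $y_i=g(u_i)+\epsilon_i$, with independent centered noise of variance $\sigma^2$. The target $g$ is a random function, independent of the data and the noise, with $\mathbb Eg(u)g(v)=k^*(u,v)$.

We assume that $k^*$ and $Ck-k^*$ are invariant kernels for some $C$. Write $a_\ell^*$ and $\nu_S^*$ for the coefficients of $k^*$. Let $\hat g$ minimize $\sum_{i=2}^n(y_i-\hat g(u_i))^2+s\|\hat g\|_k^2$, where $\|\cdot\|_k$ is the reproducing kernel norm and $s>0$ is fixed. The test error is $\mathcal R=\mathbb E(y_1-\hat g(u_1))^2$.

**Theorem 4.1.** *With $w$ given by (15),*
$$\mathcal R=\frac{\sigma^2+\sum_S\nu_S^*\,w^2/(n\nu_S+w)^2}{1-\sum_Sn\nu_S^2/(n\nu_S+w)^2}+o(1). \tag{16}$$

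Formulas of this shape were predicted by Sollich (1999) and by Canatar, Bordelon & Pehlevan (2021), and were proved on the sphere by Xiao et al. (2022). Here the data enter only through their covariance.

**Proof.** Let $\mathbf K^*$ be the Gram matrix of $k^*$. We have $y_1-\hat g(u_1)=b^\top y$, where $b$ minimizes $b^\top(\mathbf K+s)b$ subject to $b_1=1$. Hence $\mathcal R=\mathbb E\,b^\top(\mathbf K^*+\sigma^2)b$. For small $|t|$, define
$$\mathcal B(t)=\mathbb E\min_{b_1=1}b^\top(\mathbf K+t\mathbf K^*+s+t\sigma^2)b .$$
Using the minimizer at $t=0$ gives $\mathcal B(t)\le\mathcal B(0)+t\mathcal R$ for both signs of $t$.

The minimum is the reciprocal of the $(1,1)$ entry of the inverse matrix. It is at most the $(1,1)$ entry of the matrix itself, which is uniformly integrable. Theorem 3.3, applied to $k+tk^*$, therefore gives $\mathcal B(t)=w(t)+o(1)$. Here $w(t)$ solves (15) with $\nu_S+t\nu_S^*$ and $s+t\sigma^2$.

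Implicit differentiation shows that $w'(0)$ is the fraction in (16). By (15), its denominator is at least $s/w$. Since $\nu_S^*\le C\nu_S$, each summand has a bounded logarithmic derivative in $t$. So $w''$ is bounded near $0$, uniformly in $p$. Thus $\limsup|\mathcal R-w'(0)|\le C'|t|$ for every small $t\ne0$, which proves (16). □

If $n\beta_1^{\ell+1}\to0$, then (16) gives $\liminf\mathcal R\ge\sigma^2+\sum_{j>\ell}a_j^*$. So the part of the target of degree above $\ell$ is not learned while $n$ is small compared with the $(\ell+1)$-th power of the effective dimension $1/\beta_1$. This holds in particular for every log-concave distribution with $\beta_1\log^2p\to0$.

## 5 CONCLUDING REMARKS

For high dimensional data, inner product kernels have the spectrum of the Gaussian model, in the distance $\delta_2$, exactly when the inner product of two samples has asymptotically normal moments. The reason is that Gaussian data asymptotically minimize these moments, so attaining the minimum determines all the moment tensors. The population spectrum, the sample spectrum and the eigenvectors then follow from the covariance, for every growth rate of the sample size. The same method handles distance kernels and gives their regression error.

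The results concern the spectrum in aggregate. They do not locate individual extreme eigenvalues, they give no rates, and Theorem 4.1 averages over the target. A natural next question is which quantitative form of (G) excludes outliers and yields local laws.
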